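# A Gittins Type Index Theorem for Majority and Quorum Decisions

Claude

*Autonomous unpublished manuscript*

**Summary.** Each of $n$ independent components passes through a random sequence of costly trials and finally casts a vote. A decision maker may switch between components after every trial. Testing ends when one of the competing outcomes gains its quorum, for instance a majority. We solve this problem for arbitrary finite semi-Markov components, with linear or exponential utility. Every state receives one Gittins type index for each outcome. A test is optimal if and only if, for every outcome, fewer components have a better index than the number of votes that this outcome still needs. Conversely, the $k$-out-of-$n$ systems are the only coherent systems that can always be tested optimally by comparing finitely many indices. We extend the solution to components that are forests of trials, and to diffusions obeying different equations, a problem left open by Jacka, Warren and Windridge.

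*Key words:* Markov decision process, Gittins index, sequential testing, $k$-out-of-$n$ system, priority rules.

## 1 Introduction

This paper has two aims. The first is to carry the index theorem from problems that end at the first termination to problems in which several outcomes compete for a quorum. The second is to determine for which systems such a theorem can exist.

Presman and Sonin [15], extending Denardo, Rothblum and Van der Heyden [4], proved that a priority rule is optimal for trials on a randomly evolving forest. They also observed that the Gittins index [7] has an ancestor in the least cost testing problem of Mitten [14]. In the language of reliability, Mitten tests a series system, and the index theorem tells how to do so when the examination of each component is itself a stochastic process.

The other classical solved case of least cost testing is the $k$-out-of-$n$ system. There the decision maker does not know whether she is collecting evidence that the system works or that it fails, and in general no priority rule is optimal. To our knowledge, no counterpart of the Gittins theorem has been available for this case.

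We prove such a counterpart in Theorem 1. It describes all optimal actions through indices computed for one component at a time. Theorem 2 shows that no other coherent system has an index theorem, whatever the definition of the indices. It concerns the structure of the system, whereas converses such as that of Rothkopf and Smith [16] concern the cost function. Theorems 3 and 4 treat forests and diffusions.

Sections 2 and 3 review the earlier models. Section 4 contains our model and results, and Section 5 explains the idea. Sections 6–8 contain the proofs, except for one lemma proved in the Appendix. Section 9 gives an algorithm and an example. Section 10 discusses the relation to the Gittins index and the limits of the results.

## 2 The elementary $k$-out-of-$n$ model

Component $i$ works with probability $p_i$, independently of the others, and a single test of cost $c_i$ reveals its condition. One has to learn whether at least $k$ of the $n$ components work.

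Ben-Dov [1] and Salloum and Breuer [17] solved this problem as follows. List the components once by increasing $c_i/p_i$ and once by increasing $c_i/(1-p_i)$. The first $k$ entries of the first list and the first $n-k+1$ entries of the second have a common member. Test it, update $k$ and $n$, and repeat.

We borrow two ideas from this solution: treating each possible answer separately, and finding a common action by counting.

## 3 Earlier models with many trials in a component

When only one kind of outcome is counted, much is known. Dumitriu, Tetali and Winkler [5] minimize the expected cost of bringing one of several Markov chains to its target. Gupta, Jiang, Scully and Singla [11] treat $k$ chains, and more generally a base of a matroid. Exponential utility in bandit problems is studied in [3, 4]. A recent survey is [18].

For competing outcomes, the closest work is that of Jacka, Warren and Windridge [13]. They consider three identical diffusions absorbed at $0$ and $1$, and prove that running the middle one stochastically minimizes the time to a majority. They note that their problem has no optimal strategy of the usual index type. For diffusions with different equations they report an implicit solution for a veto vote with two components, and state that they have no conjecture for the general case. Gross [10] treats the OR of identical random walks.

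A component can also be a module with internal choices. Garey [6] found the optimal order for one series or parallel module with precedence constraints given by a forest. Without such constraints, an AND of ORs is also solved; see Greiner et al. [9]. For an AND of threshold functions, Hellerstein, Plank and Schewior [12] give an approximation algorithm. Theorem 3 below solves exactly the reverse arrangement, a threshold function of ANDs and ORs.

## 4 Quorum model. Formulation and results

Fix a real number $\lambda$. Put $\varphi(w)=(1-e^{-\lambda w})/\lambda$, with $\varphi(w)=w$ if $\lambda=0$. This function is strictly increasing, and

$$\varphi(w+w')=\varphi(w)+e^{-\lambda w}\varphi(w'). \tag{1}$$

There are $n$ components and $d$ outcomes. Component $i$ has its own finite set $E_i$ of *trials*. At any moment it either stands at one of these trials or is *finished*. A finished component has voted for one of the outcomes $1,\dots,d$, or has abstained.

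A test of $e\in E_i$ produces a cost $\xi$ and a new state $Y$ of component $i$. Given the past, the joint law of $(\xi,Y)$ depends only on $e$. The other components do not move. Set

$$c(e)=E\varphi(\xi),\qquad w(e,y)=E[e^{-\lambda\xi};\,Y=y],$$

so that $\sum_y w(e,y)=1-\lambda c(e)$. We assume that:

- $\varphi(\xi)$ is integrable and $c(e)>0$;
- each component finishes almost surely if it is tested long enough;
- the matrices $(w(e,e'))_{e,e'\in E_i}$ have spectral radius less than one.

The last condition follows from the second if costs are positive and $\lambda\ge0$. It also holds if no trial can be repeated.

Outcome $j$ has a *quorum* $k_j\in\{1,\dots,n\}$. Testing stops when some $j$ has $k_j$ votes, or when all components are finished. Let $W$ be the total cost paid.

**Main Problem.** *Minimize $E\varphi(W)$ over all strategies.*

Our condition on the quorums is

$$\sum_{j=1}^d (n-k_j)<n. \tag{2}$$

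For two outcomes, which we call $+$ and $-$, it reads $k_++k_->n$. The $k$-out-of-$n$ system is the case $k_+=k$, $k_-=n-k+1$, without abstentions.

To define the indices, test one component alone, starting at $e$, up to a stopping time $\tau\ge1$ that does not exceed its finishing time. Let $W_\tau$ be the cost and $Y_\tau$ the final state. Put

$$C^\tau=E\varphi(W_\tau),\qquad Q_j^\tau=E[e^{-\lambda W_\tau};\,Y_\tau=j],\qquad \gamma_j(e)=\inf_\tau\frac{C^\tau}{Q_j^\tau}. \tag{3}$$

A ratio with zero denominator is $+\infty$. For $\lambda=0$, the index $\gamma_j(e)$ is the least attainable cost per vote for $j$. The indices of an unfinished component are those of its current trial.

Suppose that outcome $j$ still needs $m_j$ votes. An unfinished component is *$j$-admissible* if fewer than $m_j$ unfinished components have a strictly smaller index $\gamma_j$. It is *admissible* if it is $j$-admissible for every $j$. A strategy is admissible if it tests only admissible components.

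We may draw the complete trajectories of all components in advance. Let $H_j$ be the event that at least $k_j$ of them end in $j$. The *$j$-height* of a test in a trajectory is the largest value of $\gamma_j$ up to and including that test. Let $\Gamma_{ij}$ be the largest $j$-height in trajectory $i$ if it ends in $j$, and $\infty$ otherwise; an empty maximum is zero. Let $G_j$ be the $k_j$-th smallest of $\Gamma_{1j},\dots,\Gamma_{nj}$.

**Theorem 1.** *Assume (2).*

(a) *In every state where testing has not stopped, an admissible component exists. A test is optimal if and only if its component is admissible.*

(b) *Every admissible strategy minimizes each of the $d$ quantities $E[\varphi(W);H_j]$.*

(c) *On $H_j$, an admissible strategy performs every test of $j$-height less than $G_j$, and no test of $j$-height greater than $G_j$.*

For the converse we use a broad notion of an index. Say that a stopping rule *has an index theorem* if there are finitely many functions, each assigning an extended real number to a component in its current state, with the following property. For all choices of the components, an optimal test can be named from the votes already cast and the results of all comparisons ($<,=,>$) among these numbers. Values of different functions may be compared, and no regularity is required.

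A *coherent system* is a nondecreasing function $f:\{0,1\}^n\to\{0,1\}$ that depends on every variable. The vote of component $i$ is the value of the $i$-th variable, and testing stops when the votes cast determine $f$.

**Theorem 2.** *Let $\lambda=0$.*

(a) *A coherent system has an index theorem if and only if it is a $k$-out-of-$n$ system.*

(b) *The quorum model with two outcomes has an index theorem if and only if $k_++k_->n$ or $k_+=k_-=1$.*

Next we allow choices inside a component. A *module* is a finite directed forest whose edges are trials. Initially its roots are available. An edge $e$ can be tested once, at cost $c(e)>0$. With probability $q(e)<1$ the module terminates, and otherwise all immediate successors of $e$ become available. We assume $q(e)>0$ for leaves. The module casts one prescribed vote if it terminates and another if it runs out of edges. This is the forest of [15] with $p_{N(e)}(e)=1-q(e)$.

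**Theorem 3.** *Let $\lambda=0$, assume (2), and let any of the components be modules. The edges of each module can be listed, in quadratic time and independently of the rest of the system, so that testing them in this order loses nothing. Theorem 1, applied to the resulting chains, therefore gives an optimal strategy.*

In particular, a $k$-out-of-$n$ system of disjoint series and parallel subsystems can be tested optimally in polynomial time.

Finally, let $X_1,\dots,X_n$ be independent diffusions in natural scale,

$$dX_i=\sigma_i(X_i)\,dB_i,\qquad X_i(0)=x_i\in(0,1),$$

with $\sigma_i$ continuous and positive on $[0,1]$. Let $T_i$ be the time at which $X_i$ is absorbed at $1$ (vote $+$) or at $0$ (vote $-$). The quorums are $k_+=k$ and $k_-=n-k+1$.

Let $\mathcal F_i$ be the usual augmentation of the filtration of $X_i$. For $u\in\mathbb R_+^n$ put $\mathcal F(u)=\bigvee_i\mathcal F_i(u_i)$ and $|u|=\sum_i u_i$. As in [13], an *allocation* is a nondecreasing $\mathbb R_+^n$-valued process $A$ with $|A(t)|=t$ and $\{A(t)\le u\}\in\mathcal F(u)$ for all $t,u$. Its decision time $\tau^A$ is the first time at which the processes $X_i(A_i(t))$ show a quorum.

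Fix $\lambda\ge0$. Let $\psi_i^\pm$ solve $\frac12\sigma_i^2\psi''=\lambda\psi$ with

$$\psi_i^+(1)=0,\quad(\psi_i^+)'(1)=-1,\qquad \psi_i^-(0)=0,\quad(\psi_i^-)'(0)=1.$$

For $\lambda=0$ these functions are $1-y$ and $y$. Define

$$\gamma_i^+(x)=\int_x^1\frac{2\psi_i^+(y)}{\sigma_i^2(y)}\,dy,\qquad \gamma_i^-(x)=\int_0^x\frac{2\psi_i^-(y)}{\sigma_i^2(y)}\,dy. \tag{4}$$

Let $j\in\{+,-\}$ be the outcome that wins. Put $\Gamma_i=\sup_t\gamma_i^j(X_i(t))$ if $X_i$ votes for $j$, and $\Gamma_i=\infty$ otherwise. Let $G$ be the $k_j$-th smallest $\Gamma_i$, and set

$$U_i=T_i\wedge\inf\{t:\gamma_i^j(X_i(t))>G\}.$$

A finite grid in $[0,1]$ containing $0,1,x_1,\dots,x_n$ defines a quorum model, in which a test runs a diffusion until it reaches a neighbouring grid point.

**Theorem 4.** *As the mesh tends to zero along a sequence of grids, the grid indices converge uniformly to (4), and the times that admissible strategies spend on the components converge almost surely to $U_1,\dots,U_n$. There is an allocation with $A(\tau^A)=U$ almost surely, and it minimizes $E\varphi(\tau^A)$ among all allocations.*

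Thus $\lambda=0$ gives the least mean decision time, and $\lambda>0$ gives the largest value of $Ee^{-\lambda\tau^A}$.

## 5 One identity and one count

For every outcome we introduce a problem that ignores its competitors.

**Auxiliary Problem $P_j$.** *Test until $j$ has $k_j$ votes or all components are finished. Minimize $E\varphi(W^{(j)})$, where $W^{(j)}$ is the cost.*

Take a majority vote, and let a strategy continue until every component is finished. One of the two auxiliary problems stops when the majority is reached. The other stops at the very end, and the cost of reaching the end does not depend on the order of the tests. Hence, up to a constant, the objective of the Main Problem is the sum of the two auxiliary objectives. This order invariance plays the part that Lemma 1 plays in [15].

A sum cannot usually be minimized term by term. Here it can, because $P_j$ has many optimal actions: if $m_j$ votes are missing, each of the $m_j$ best components is an optimal choice. Condition (2) forces these sets of choices to intersect at every step, however the rankings change.

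## 6 Auxiliary results

Let $W_t$ be the cost of the first $t$ tests, $e_t$ the next trial tested, and $\nu$ the total number of tests. By (1),

$$E\varphi(W)=E\sum_{t<\nu}e^{-\lambda W_t}c(e_t).$$

Sum over the ways of dividing $t$ tests among the components. Independence and the spectral radius assumption give

$$E[e^{-\lambda W_t};\,t<\nu]\le K(t+1)^n\rho^t \tag{5}$$

with constants $K$ and $\rho<1$ that do not depend on the strategy or the initial state.

Standard finite dynamic programming therefore applies. The value solves the Bellman equation, and a strategy is optimal exactly when it almost surely uses minimizing actions. Randomization does not help, nor do extra observations that leave the laws of future tests unchanged.

In Lemmas 1 and 2 we fix $j$ and write $\gamma=\gamma_j$, $Q^\tau=Q_j^\tau$ and $a(e)=w(e,j)$. Let $e_*$ minimize $c(e)/a(e)$ over all trials of all components, and let $g_*$ be this minimum.

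*Eliminating* $e_*$ means replacing the test of each other trial $e$ by a composite test: test $e$, and continue while the component stands at $e_*$. The new parameters are

$$c'(e)=c(e)+\frac{w(e,e_*)\,c(e_*)}{1-w(e_*,e_*)},\qquad w'(e,y)=w(e,y)+\frac{w(e,e_*)\,w(e_*,y)}{1-w(e_*,e_*)}. \tag{6}$$

The reduced model satisfies our assumptions. In particular, on the remaining trials $\sum_t(w')^t$ is bounded entrywise by $\sum_t w^t$.

**Lemma 1.** (a) *If $\gamma(e)<\infty$, the infimum in (3) is attained by continuing as long as the index is at most $\gamma(e)$.*

(b) *We have $\gamma(e)\ge g_*$, with equality if and only if $c(e)/a(e)=g_*$.*

(c) *Eliminating $e_*$ does not change the indices of the other trials.*

Proof. (a) For $0<g<\infty$ put $h_g(e)=\sup_\tau(gQ^\tau-C^\tau)$. This optimal stopping problem is solved by continuing, after the first test, on the set $\{h_g\ge0\}$. There are finitely many continuation sets, so $h_g(e)$ is continuous in $g$. It follows that $h_g(e)\ge0$ if and only if $\gamma(e)\le g$. Now take $g=\gamma(e)$.

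(b) Let $N(e')=E\sum_{t<\tau}e^{-\lambda W_t}\mathbf 1\{e_t=e'\}$. Then

$$C^\tau=\sum_{e'}N(e')c(e'),\qquad Q^\tau=\sum_{e'}N(e')a(e').$$

This gives $\gamma(e)\ge g_*$, while $\tau=1$ gives $\gamma(e)\le c(e)/a(e)$. If $\gamma(e)=g_*<\infty$, the rule in (a) satisfies $\sum_{e'}N(e')(c(e')-g_*a(e'))=0$. All terms are nonnegative and $N(e)\ge1$, so $c(e)=g_*a(e)$. If $g_*=\infty$, all ratios are infinite.

(c) Every stopping time of the reduced model is one of the original model. Conversely, by (b) the rule in (a) never stops at $e_*$, so it belongs to the reduced model. ∎

For $\lambda=0$, the optimality of the least index in the next lemma is essentially contained in [5, 11]. We need the whole set of optimal actions, for every $\lambda$. The induction follows the elimination method of Tsitsiklis [20]; see also [3, 19].

**Lemma 2.** *In problem $P_j$, a test is optimal if and only if its component is $j$-admissible.*

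Proof. Write $m=m_j$. Let $V(x)$ be the value at state $x$, and $V(x;e)$ the value when $e$ must be tested first. Let $V(x;e,e')$ be the value when $e$ is tested first and then, unless the problem has stopped, $e'$.

*Step 1. A trial $e_*$ minimizing $c/a$ is optimal whenever it is available.*

Let $e$ be the current trial of another component. If $m\ge2$, both trials are tested in either order, so $V(x;e,e_*)=V(x;e_*,e)$. If $m=1$, then

$$V(x;e,e_*)=c(e)+\bigl(1-\lambda c(e)-a(e)\bigr)c(e_*)+R,$$

where the contribution $R$ of later tests is the same for both orders. Hence

$$V(x;e,e_*)-V(x;e_*,e)=a(e_*)c(e)-a(e)c(e_*)\ge0.$$

Put $D(x)=V(x;e_*)-V(x)\ge0$ at states where $e_*$ is available, and $D=0$ at stopped states. If $D(x)>0$, take an optimal trial $e\ne e_*$, and let $x^y$ be the state reached when $e$ leads to $y$. Then

$$D(x)\le V(x;e_*,e)-V(x)\le V(x;e,e_*)-V(x)=\sum_y w(e,y)D(x^y).$$

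Iterating and using (5), we obtain $D=0$.

*Step 2. Every component of least index is an optimal choice.*

We use induction on the total number of trials, the case of one trial being trivial. If $e_*$ is available, the least index is $g_*$. By Lemma 1(b), every trial with this index minimizes $c/a$, and Step 1 applies to it.

Suppose that $e_*$ is not available. By Step 1 we may require that it be tested whenever it appears, and a transition into $e_*$ does not stop the problem. So $V(x)$ and all $V(x;e)$ coincide with their values in the reduced model. The indices also coincide, by Lemma 1(c), and the induction hypothesis applies.

*Step 3. Sufficiency.*

Let component $i$ stand at $e$, and let $B$ be the set of unfinished components with index less than $\gamma(e)$. Suppose that $|B|<m$. Let $\pi$ always test a component of least index, breaking ties in favour of $i$. It is optimal by Step 2. Before testing $e$ it tests only members of $B$, and these cannot supply $m$ votes. Thus it tests $e$ almost surely.

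Let $\pi'$ test $e$ first and then imitate $\pi$, using the recorded result when $\pi$ first asks for $e$. Before catching up with $\pi$, it can obtain $m$ votes only when all of $B$ is finished, and at that moment $\pi$ asks for $e$. Hence the two strategies perform the same tests, and $\pi'$ is optimal.

*Step 4. Necessity.*

Suppose that $|B|\ge m$ and that an optimal strategy $\pi_0$ starts with $e$. Give component $i$ a new initial trial, which is never revisited and is a copy of $e$ with its cost lowered by $\varepsilon$. By Lemma 1(a), its index is a minimum of finitely many ratios, each continuous in $\varepsilon$ or identically infinite. So for small $\varepsilon>0$ our assumptions hold and this index still exceeds those of $B$.

Let $\pi$ be a least index strategy in the modified model. By Lemma 1(a) and independence, with positive probability every member of $B$ has a trajectory that ends in $j$ and never exceeds its initial index. On this event $\pi$ stops without testing $i$.

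Write $W^\pi$ and $W^{\pi_0}$ for the costs of these strategies in the original problem $P_j$. Then

$$E\varphi(W^{\pi_0}-\varepsilon)\ge E\varphi\bigl(W^\pi-\varepsilon\mathbf 1\{\pi\text{ tests }i\}\bigr)>E\varphi(W^\pi-\varepsilon)\ge E\varphi(W^{\pi_0}-\varepsilon).$$

The first inequality is the optimality of $\pi$ in the modified model. The last follows from (1) and the optimality of $\pi_0$ in the original one. This is a contradiction. ∎

The next lemma is Garey's merging argument [6]; compare Theorem 1(a) of [15]. For a feasible sequence $e_1,\dots,e_t$ of edges of a module, the expected cost and the termination probability are

$$C=\sum_s c(e_s)\prod_{r<s}(1-q(e_r)),\qquad Q=\sum_s q(e_s)\prod_{r<s}(1-q(e_r)).$$

**Lemma 3.** *One can find in quadratic time a feasible list of all edges of a module such that, for every $z\ge0$, some initial segment of the list minimizes $C-zQ$ over all feasible sequences.*

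Proof. Let $e$ minimize $c/q$, with minimum $g<\infty$. For $z\le g$ the empty sequence is optimal. For $z>g$, appending $e$ when it is available lowers $C-zQ$. Moving $e$ ahead of an adjacent edge $e'$, when this is feasible, leaves $Q$ unchanged. It changes $C$ by a positive multiple of $q(e')c(e)-q(e)c(e')\le0$. So we may require that $e$ be tested as soon as it is available.

If $e$ is a root, put it first and delete it. Otherwise merge it with its predecessor into one edge. This edge has the values $C$ and $Q$ of the pair, and is followed by the remaining successors of both. Induction completes the list, with linear work at each step. ∎

A *restriction* of a Boolean function is obtained by fixing some of its variables. Its *dual* is obtained by exchanging $0$ and $1$ in the arguments and in the value.

**Lemma 4.** *A coherent system that is not a $k$-out-of-$n$ system has a restriction which, after renaming the variables, is $x_1\wedge(x_2\vee x_3)$ or its dual.*

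Proof. Identify an input with its set of ones. Let $k$ be the least size of a set on which $f=1$. Not all $k$-sets have this property. So there are $k$-sets $I$ and $I'=(I\setminus\{i\})\cup\{l\}$ with $f(I)=1$ and $f(I')=0$. Fixing all variables other than $x_i,x_l$ as in $I$ leaves the function $x_i$, which does not depend on $x_l$.

Fix these variables one at a time. At some step we have a restriction $h$ that depends on $x_l$, and a variable $x_p$ whose fixing leaves a nonconstant function independent of $x_l$. By duality we may assume that it is fixed at $0$.

Regard $h$ as a function of $(x_p,x_l)$ for each setting of its other variables. At a setting where $x_l$ matters, monotonicity shows that this function is $x_p\wedge x_l$. When all the other variables equal $1$, it is the constant $1$. Starting from the first setting, raise variables one at a time, and let $x_r$ be the first whose raising changes the function. The new function is at least $x_p\wedge x_l$ and ignores $x_l$ when $x_p=0$. It is therefore $x_p$ or $1$. The corresponding restrictions are $x_p\wedge(x_l\vee x_r)$ and $x_r\vee(x_p\wedge x_l)$. ∎

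The last lemma concerns diffusions and is proved in the Appendix.

**Lemma 5.** (a) *Fix a grid. Let $V$ be the value of its quorum model, and let $\Delta$ be the sum over $i$ of the longest duration of a test in the trajectory of $X_i$. Every allocation $A$ satisfies*

$$V\le E\varphi\Bigl((\tau^A+\Delta)\wedge\sum_iT_i\Bigr).$$

(b) *If allocations $A^N$ pass through random points $U^N$, and $U^N\to U\in\mathbb R^n_+$ almost surely, then some allocation passes through $U$ almost surely.*

## 7 Proof of Theorem 1

*An admissible component exists.* Suppose that $v$ components are finished, $v_j$ of them with a vote for $j$, and that $n'=n-v\ge1$ are unfinished. At most $(n'-m_j)^+$ unfinished components fail to be $j$-admissible. Let $J=\{j:n'>m_j\}$.

If $|J|\le1$, then $\sum_j(n'-m_j)^+<n'$, because every $m_j\ge1$. If $|J|\ge2$, then $\sum_{j\in J}(v-v_j)\ge v$, and (2) gives

$$\sum_{j\in J}(n'-m_j)=\sum_{j\in J}\bigl[(n-k_j)-(v-v_j)\bigr]<n-v=n'.$$

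In both cases some component is $j$-admissible for all $j$.

*Optimality.* By (2), $k_j+k_l>n$ for $j\ne l$, so the events $H_j$ are disjoint. Start from any state that is not stopped. Extend a given strategy arbitrarily until all components are finished. The cost $S$ of all tests depends only on the trajectories. The extended strategy can be used in every $P_j$, and

$$W^{(j)}=W\ \text{ on }H_j,\qquad W^{(j)}=S\ \text{ off }H_j. \tag{7}$$

Also $W=S$ if no $H_j$ occurs. Consequently

$$\varphi(W)=\sum_{j=1}^d\varphi(W^{(j)})-(d-1)\varphi(S).$$

If $V_j$ is the value of $P_j$, it follows that

$$E\varphi(W)\ge\sum_{j=1}^dV_j-(d-1)E\varphi(S). \tag{8}$$

Equality holds exactly when the extended strategy is optimal in every $P_j$.

An admissible strategy makes only $j$-admissible tests until it stops. If it stops because another outcome $l$ has reached its quorum, then $n'\le n-k_l-v_j<m_j$ from that moment on. All further tests are then $j$-admissible as well. By Lemma 2, the strategy attains equality in (8).

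Thus the right side of (8) is the value of the Main Problem, and admissible tests are optimal. Conversely, an optimal first test must be optimal in each $P_j$, so it is admissible by Lemma 2. This proves (a).

By (7),

$$E[\varphi(W);H_j]=E\varphi(W^{(j)})-E[\varphi(S);H_j^c].$$

The last term does not depend on the strategy, which proves (b).

*The tests performed.* Work on $H_j$. Suppose that component $i$ stands at a trial with $\gamma_j>G_j$. There are $k_j$ other components $l$ that end in $j$ and have $\Gamma_{lj}\le G_j$. At least $m_j$ of them are unfinished, and all of these have a smaller index than $i$. Hence $i$ is not admissible. No test of height greater than $G_j$ is therefore performed.

Now suppose that a test of component $i$, of height $M<G_j$, is not performed. Then testing stops with $i$ unfinished, and a set $K$ of exactly $k_j$ components has voted for $j$. Put $G'=\max_{l\in K}\Gamma_{lj}\ge G_j$.

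Consider the last time at which a member of $K$ is tested at a trial of index $G'$. The other $m_j-1$ unfinished members of $K$ then have indices less than $G'$, since their current trials will be tested later. The index of $i$ is at most $M<G'$. So this test is not $j$-admissible, a contradiction. This proves (c). ∎

## 8 Proofs of Theorems 2, 3 and 4

**Proof of Theorem 2.** The positive statements follow from Theorem 1. When $k_+=k_-=1$, merge the two outcomes into one.

For the negative statements we use a colouring argument of Chandra, Furst and Lipton [2]. Suppose that for every $L$ there is a family of problems with three unfinished components and the same votes already cast, with these properties:

- components 1, 2 and 3 depend only on the integers $w$, $u$ and $v$ respectively, where $1\le u,v\le L$ and $w\ge u+v$;
- component 1 is the only optimal choice if $w=u+v$;
- component 1 is not optimal if $w>u+v$.

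We claim that there is then no index theorem. If there were one, colour each pair $(u,v)$ by the results of all index comparisons in the problem with $w=u+v$. The number of colours is bounded independently of $L$. By Gallai's theorem [8], for large $L$ there are three points $(u,v)$, $(u+\delta,v)$, $(u,v+\delta)$ of one colour, with $\delta\ge1$.

Consider the problem with parameters $u$, $v$ and $w=u+v+\delta$. Any two of its components occur together in one of these three problems. All its comparisons therefore agree with the common colour. The rule must choose component 1, which is not optimal. This proves the claim, and it remains to construct the families.

(a) An index theorem passes to restrictions, by taking some components finished. It passes to duals by exchanging the votes. By Lemma 4 it suffices to treat $x_1\wedge(x_2\vee x_3)$.

Let each component be a single test with two equally likely votes, and let the costs satisfy $c_2<c_3<c_1$. The least expected costs when starting with components 1, 2 and 3 are respectively

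$$c_1+\tfrac12c_2+\tfrac14c_3,\qquad \tfrac34c_1+c_2+\tfrac12c_3,\qquad \tfrac34c_1+\tfrac12c_2+c_3.$$

The third exceeds the second. The first minus the second is $(c_1-2c_2-c_3)/4$. So we may take $c_1=L+w-\frac12$, $c_2=u/2$ and $c_3=L+v$.

(b) Let $k_++k_-\le n$ and, by symmetry, $k_-\ge2$. Start with $k_+-1$ positive votes, $k_--2$ negative votes and $n-k_+-k_-$ abstentions. Three components remain, and testing stops after one positive or two negative votes.

Let these components be single tests without abstention, voting $-$ with probabilities $\frac14$, $\frac34$ and $1$. Let $c_3$ be the smallest cost. The least expected costs for the three starting choices are

$$c_1+\tfrac14c_3,\qquad c_2+\tfrac34c_3,\qquad c_3+\min(c_1,c_2).$$

The third is never minimal. So we may take $c_1=2L+w-\frac12$, $c_2=2L+u$ and $c_3=2v$. ∎

**Proof of Theorem 3.** We show that any strategy $\pi$ can be simulated, at no greater expected cost, by one that tests a given module in the order of Lemma 3. For modules without precedence constraints inside an AND–OR tree, the corresponding fact is the siblings theorem of [9].

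Let $(Q_t,C_t)$, $0\le t\le L$, be the values for the initial segments of the list. Every complete sequence has termination probability $Q_L$. Every incomplete one has a smaller termination probability, because it omits a leaf.

Let $F$ be the lower convex envelope of the points $(Q_t,C_t)$. Its slopes are nonnegative. Applying Lemma 3 with $z$ equal to each slope gives

$$C\ge F(Q)\quad\text{for every feasible sequence.} \tag{9}$$

The vertices of $F$ correspond to numbers $0=t_0<\dots<t_h=L$, which divide the list into $h$ blocks. Write $s_r=Q_{t_r}$.

Under $\pi$, the module can be realized by one variable $\zeta$, uniform on $(0,1)$. It terminates as soon as the value $Q$ of the sequence tested so far is at least $\zeta$. Fix the randomness $\omega$ of all other components and of the strategy. Let $Q(\omega),C(\omega)$ be the values of the sequence that $\pi$ tests if the module never terminates. The conditional expected cost of the module is $C(\omega)$.

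For the simulation, draw independent variables $\eta_r$, uniform on $(s_{r-1},s_r]$. Set $\zeta'=\eta_r$ if the actual module, tested in list order, terminates in block $r$. Set $\zeta'=1$ if it does not terminate. Then $P(\zeta'\le s)=s$ for $s\le Q_L$.

Run $\pi$ with $\zeta'$ in place of $\zeta$. Whenever it asks for an edge that raises its value of $Q$ to $s$, test the untested blocks with $\eta_r\le s$, in order and until termination. This reveals whether $\zeta'\le s$. The actual module casts the same vote as the simulated one, and does so no later. An earlier stop can only save cost, so we count costs as if the simulation were completed.

The tests of the other components have the same law as before. Block $r$ is started exactly when the earlier blocks have not terminated and $\eta_r\le Q(\omega)$. By (9), the conditional expected cost of the module is now

$$\sum_r P(\eta_r\le Q(\omega))\,(C_{t_r}-C_{t_{r-1}})=F(Q(\omega))\le C(\omega).$$

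The simulation preserves any order already imposed on the other modules. Applying it to each module in turn proves the theorem. ∎

**Proof of Theorem 4.** *The indices.* Consider one diffusion and the outcome $+$, and drop them from the notation. By Lemma 1(a), the grid index at $x$ is attained by the exit time from an interval containing $x$. A vote $+$ must be possible, so this interval is $(a,1)$ for a grid point $a<x$.

Let $\chi$ solve $\frac12\sigma^2\chi''=\lambda\chi$ with $\chi(a)=0$ and $\chi'(a)=1$. The Wronskian $\chi'\psi-\chi\psi'$ equals $\chi(1)$. For this exit time $Q^\tau=\chi(x)/\chi(1)$, and the Green function formula gives

$$C^\tau=\frac1{\chi(1)}\left[\psi(x)\int_a^x\frac{2\chi}{\sigma^2}\,dy+\chi(x)\int_x^1\frac{2\psi}{\sigma^2}\,dy\right].$$

Since $\chi$ is increasing,

$$0\le C^\tau/Q^\tau-\gamma^+(x)\le 2(x-a)\max\psi\,\max\sigma^{-2}.$$

The lower bound holds for every $a$, and in the upper bound we may take $a$ adjacent to $x$. The grid indices thus converge uniformly to $\gamma^+$. The outcome $-$ is symmetric.

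*The times spent.* Let $U^N$ be the vector of times used by an admissible strategy on the $N$-th grid. By symmetry, work on the event that $+$ wins. Put $M_i(t)=\max_{s\le t}\gamma_i^+(X_i(s))$.

The height of the test in progress at time $t<T_i$ converges to $M_i(t)$, uniformly in $t$. Hence the grid versions of $\Gamma_i$ and $G$ converge to $\Gamma_i$ and $G$. Theorem 1(c) yields

$$T_i\wedge\inf\{t:M_i(t)\ge G\}\le\liminf_NU_i^N\le\limsup_NU_i^N\le U_i. \tag{10}$$

On the event of absorption at $1$, the minimum of $X_i$ has no atoms, and $\gamma_i^+$ is strictly decreasing. So the finite $\Gamma_i$ are almost surely distinct. For large $N$, Theorem 1(c) prevents every component with $\Gamma_i>G$ from voting $+$. The $k$ components with $\Gamma_i\le G$ must therefore all finish, and for them $U_i^N=T_i=U_i$.

For any other component $i$ we have $G=\Gamma_l$ with $l\ne i$. A diffusion of our kind crosses an interior level immediately after reaching it. Thus, for each fixed $g$, almost surely

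$$T_i\wedge\inf\{t:M_i(t)\ge g\}=T_i\wedge\inf\{t:M_i(t)>g\}.$$

By independence this also holds for $g=\sup_t\gamma_l^+(X_l(t))$, for each $l\ne i$. The two ends of (10) coincide, and $U^N\to U$ almost surely.

*Optimality.* By Theorem 1, the value of the $N$-th model is $E\varphi(|U^N|)$. The quantity $\Delta$ in Lemma 5 tends to zero almost surely, since no path is constant on an interval before absorption. Also $0\le\varphi(w)\le w$ for $w\ge0$, and $\sum_iT_i$ is integrable. Lemma 5(a) and dominated convergence give

$$E\varphi(|U|)\le E\varphi(\tau^A)\quad\text{for every allocation }A. \tag{11}$$

Choose admissible strategies that break ties by component number, and let them run $X_1$ forever after the decision. They are allocations passing through $U^N$. By Lemma 5(b), some allocation $A$ passes through $U$. A quorum is present at $U$, so $\tau^A\le|U|$. By (11), equality holds almost surely and $A$ is optimal. ∎

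## 9 A recursive algorithm to calculate the indices

Fix a component and an outcome $j$. Choose a trial with the least ratio $c(e)/w(e,j)$ and record this ratio as its index. Eliminate the trial by (6), and repeat. Lemma 1, applied to this component alone, shows that the recorded numbers are correct.

This is the elimination procedure of [19, 20], run once for each outcome. It takes $O(d\sum_i|E_i|^3)$ arithmetic operations, whereas the Main Problem has at least $\prod_i|E_i|$ states.

**Example.** Let $n=3$, $k_+=k_-=2$ and $\lambda=0$. Components 1 and 2 are single trials $e_1$ and $e_2$. Component 3 starts with a screening trial $e_3$, which leads to $e_4$ or $e_5$ with equal probabilities. All trials other than $e_3$ end in a vote.

| Trial | Cost | Probability of vote $+$ | $\gamma_+$ | $\gamma_-$ |
|---|---|---|---|---|
| $e_1$ | 1 | 0.8 | 5/4 | 5 |
| $e_2$ | 1 | 0.2 | 5 | 5/4 |
| $e_3$ | 0.5 | no vote | 20/9 | 20/9 |
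| $e_4$ | 1 | 0.9 | 10/9 | 10 |
| $e_5$ | 1 | 0.1 | 10 | 10/9 |

For instance, eliminating $e_4$ gives $\gamma_+(e_3)=(0.5+0.5)/0.45=20/9$.

The only optimal first test is $e_3$, although it leads neither ranking. If it produces $e_4$, component 3 is interrupted, because only $e_1$ is now admissible. If $e_1$ votes $+$, then $e_4$ precedes $e_2$. If it votes $-$, then $e_2$ precedes $e_4$. So no priority rule is optimal. The case of $e_5$ is symmetric.

The optimal expected cost is $0.5+1+0.8\cdot1.1+0.2\cdot1.2=2.62$. The best strategy without interruptions costs $2.7$.

## 10 Connection with the Gittins index and concluding remarks

For $\lambda=0$, the number $-\gamma_j(e)$ is the index $\alpha(e)$ of [15] when the rewards are $-c$ and termination means a vote for $j$. For unit costs and $\beta=e^{-\lambda}<1$ we have $C^\tau=(1-E\beta^\tau)/\lambda$. Then $1/\gamma_j(e)$ is a constant multiple of the classical Gittins index of a chain that pays one unit on voting for $j$. The indices are thus familiar ones. What changes is that $d$ of them have to be consulted together.

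Theorem 1 allows a component to evolve randomly, and Theorem 3 allows it to branch. If it does both, as in the full model of [15], its best internal order can depend on the other components.

To see this, let $\lambda=0$ and let a forest vote $+$ on termination and $-$ on exhaustion. Its root $e_1$ costs $1$ and terminates with probability $1/2$. Its root $e_2$ costs $0.1$, never terminates, and with probability $1/2$ opens an edge $e_3$, which costs $3$ and terminates surely. In isolation the best order is $e_1,e_2,e_3$, with cost $1.8$, against $1.85$ for starting with $e_2$. Now add a single fair test of cost $2$, and take $k_+=2$, $k_-=1$. The best strategy respecting that order costs $2.9$, while starting with $e_2$ costs $2.725$.

Our results do not cover a voluntary quit action with a prize for reaching a quorum. Theorem 4 concerns the mean and the Laplace transform of the decision time. Its indices depend on $\lambda$, and we do not claim that a stochastically least decision time exists for different diffusions.

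## 11 Appendix

**Proof of Lemma 5.** We use the following fact. For independent decreasing sequences of complete $\sigma$-fields, the intersection of their joins equals the join of their intersections. This follows by backward martingale convergence, applied first to products of bounded variables. In particular, $\mathcal F(u)$ is right continuous.

(a) Let $\theta_i$ be a stopping time of $\mathcal F_i$, possibly infinite, for each $i$. Then

$$\{A(t)\le\theta\}\in\bigvee_i\mathcal F_i(\theta_i). \tag{12}$$

If $\theta$ takes countably many values, this follows by splitting over the events $\{\theta=u\}$. In general, approximate $\theta$ from above and use the fact just stated.

For a vector $m$ of nonnegative integers, let $\theta_i(m)$ be the total duration of the first $m_i$ tests of $X_i$ if it is then unfinished. Put $\theta_i(m)=\infty$ otherwise. Define

$$\mathcal G(m)=\bigvee_i\mathcal F_i(\theta_i(m)),\qquad s(m)=\sup\{t:A(t)\le\theta(m)\}.$$

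Apply (12) to $\theta(m)\wedge u$ for deterministic $u$. Since $A$ is continuous, it follows that $s(m)$ is $\mathcal G(m)$-measurable, and so is $A(s(m))$ when $s(m)<\infty$.

Define a grid strategy as follows. Suppose that it has made the numbers of tests $m$ and has not stopped. If $s(m)<\infty$, some unfinished $i$ satisfies $A_i(s(m))=\theta_i(m)$, and we test the first such component. If $s(m)=\infty$, we test the first unfinished component.

Given $\mathcal G(m)$, the next test has its prescribed law, by independence and the strong Markov property. The objective value of this strategy is therefore at least $V$.

While this strategy has no quorum, $A$ has none up to time $s(m)$, so $s(m)\le\tau^A$. If $\tau^A<\infty$, every test of component $i$ thus begins when its own clock shows at most $A_i(\tau^A)$. The total time is at most $\tau^A+\Delta$. It is always at most $\sum_iT_i$, and (a) follows.

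(b) Put $D(t)=\limsup_NA^N(t)$, coordinate by coordinate. Each coordinate of $D$ is nondecreasing and 1-Lipschitz. Also $D(0)=0$ and $|D(t)|\ge t$. Since $A^N(|U^N|)=U^N$, the Lipschitz property gives $D(|U|)=U$ almost surely.

By right continuity,

$$\{D(t)\le u\}=\bigcap_{r\ge1}\bigcup_{M\ge1}\bigcap_{N\ge M}\{A^N(t)\le u+r^{-1}(1,\dots,1)\}\in\mathcal F(u).$$

Consequently $D(t)\mathbf 1\{D(t)\le u\}$ is $\mathcal F(u)$-measurable.

Let $A(s)$ be the unique point of the curve $D$ with coordinate sum $s$. Then $A$ is nondecreasing and passes through $U$. Moreover,

$$\{A(s)\le u\}=\Bigl\{\sup_{t\in\mathbb Q,\,t\ge0}|D(t)|\,\mathbf 1\{D(t)\le u\}\ge s\Bigr\}\in\mathcal F(u).$$

Thus $A$ is an allocation. ∎
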